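# Removing careless-response bias by survey design: Identification and minimax theory for randomized attention checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping careless respondents in a survey distorts correlations, while discarding them distorts the sample. We show that survey design can avoid both errors. In our model, each respondent may answer each item carelessly, with a probability and in a manner that depend arbitrarily on their true answers and on everything shown before. We assume that neither depends on the content of the current screen, and that screens which are read, including attention checks, are answered correctly. If the probability of carelessness is at most $\varepsilon<1$ for everyone who reads at all, then a random, unbounded number of checks with arbitrarily small mean identifies these respondents' joint distribution of true answers. No bounded number of checks does: with at most $k$ checks and no fully careless respondents, the minimax bias of an item mean on $[-1,1]$ is exactly $\varepsilon^{k+1}/(2-\varepsilon^{k+1})$. Given the bound $\varepsilon$ and items that can be reverse-keyed, we construct exactly unbiased estimators of all first and second moments. We then determine, up to constants, the minimax error for the correlation of two scale scores over all designs whose forms are drawn in advance. This last result assumes score variances bounded away from zero and a share of at most $\min\{\varepsilon,1/2\}$ of fully careless respondents.

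## 1 Introduction

Welz, Archimbaud & Alfons (2023) study how response biases distort Pearson's correlation between rating scales, and how survey design can limit the damage. They find that a small share of careless respondents can overturn a result, particularly with long scales and many answer categories, and they recommend short scales. Their analysis concerns one estimator. It leaves open the underlying question of what the best design, combined with the best estimator, can achieve.

We answer this question for careless responding. The difficulty is that attention is unobserved, varies from item to item, and is related to the traits being measured (Bowling et al., 2016). We therefore impose no measurement model, no model for the careless answers, and no independence between attention and traits. Our main assumption is the defining property of a careless answer, namely that it ignores what is on the screen.

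An example shows why this is enough. A respondent with true answer $V\in[-1,1]$ ignores each screen with unknown probability $u<1$. There are $K$ answer categories. We show $i$ checks of the form "select category $c$", each with a random $c$, and then the item in a random direction. We record the keyed answer if the respondent *failed all $i$ checks*, and zero otherwise. Multiplied by $(K/(K-1))^i$, this record has expectation $u^i(1-u)V$. The sum over $i$ equals $V$, whatever $u$ is and however it is related to $V$. The respondents whom screening would discard thus carry the information needed to correct the bias.

We extend this observation to joint distributions and to respondents whose behavior changes arbitrarily during the survey. Our main quantitative result, Theorem 4, concerns the correlation between two scales of $J$ items each. With $N$ respondents and $b$ checks per respondent on average, the smallest attainable worst-case error is of order

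$$\min\Big\{1,\frac{v}{\sqrt N}\Big\}+\min\Big\{\varepsilon,\;v\sqrt{\frac{\varepsilon L}{bN}}\Big\},\tag{1}$$

where, throughout the paper,

$$a=1-\varepsilon,\qquad v=1+\frac1{Ja^2},\qquad L=\frac1a+\frac1{Ka^2}.$$

This holds in the model of Section 3.2, for forms drawn in advance, score variances bounded away from zero, and a share of at most $\min\{\varepsilon,1/2\}$ of fully careless respondents. Without checks, an error of order $\varepsilon$ is unavoidable. With any positive budget, the error vanishes at rate $N^{-1/2}$ for every $\varepsilon<1$.

## 2 Literature

### 2.1 Estimation under Careless Responding

Robust estimators for categorical data downweight responses that fit a parametric model poorly (Welz, 2026; Welz, Mair & Alfons, 2026). They reduce the bias, but under contamination their limit generally differs from the true parameter. Kim (2026) obtains consistency in parametric models when careless responses occupy few values. Attention that varies within a respondent has been treated with parametric mixtures (Ulitzsch et al., 2022) and changepoint detection (Welz & Alfons, 2023).

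### 2.2 Attention Checks

Excluding respondents who fail checks can cause selection bias (Berinsky et al., 2014). Remedies include bounds (Aronow et al., 2019) and covariate adjustment (Mathur, 2025).

The closest work uses checks for correction. Atsusaka & Stevenson (2023) correct a prevalence estimate for random responding by means of a question with a known answer. Nakamura & Imai (2026) show that three conditionally independent checks identify the share of attentive respondents and, under further assumptions, the treatment effect among them. They allow attentive respondents to fail checks that they have read, which we do not.

In both papers, attention is a single binary status per respondent. Here it is an arbitrary process, and the target population includes partly careless respondents. To our knowledge, neither identification nor optimal rates were previously known in this setting.

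### 2.3 Origins of the Tools

Weighting by repeated measurements of an unknown individual propensity goes back to Politz & Simmons (1949). Our model combines cellwise contamination (Alqallaf et al., 2009) with history-dependent probabilities as in Santha & Vazirani (1986). Randomized truncation is taken from McLeish (2011) and Rhee & Glynn (2015). The Chebyshev argument for Theorem 2(b) is classical, and Davezies et al. (2021) use a similar one for panel data.

## 3 Methodology

### 3.1 Robust Statistics

In the contamination model of Huber (1964), data come from $(1-\varepsilon)F+\varepsilon H$ with $H$ unrestricted, and $F$ is not identified. When the contamination is careless responding, however, $H$ cannot react to the content of the questionnaire, which the researcher controls and can randomize.

We therefore treat the design as part of the estimator. A quantity is *identified* by a design if it is determined by the joint distribution of the questionnaire form and the responses. The *maximum bias* of a functional of this distribution is its largest absolute deviation from the target over a class of populations. The *minimax bias* is the infimum of the maximum bias over designs and functionals.

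### 3.2 Setup

The answer categories are $K\ge2$ equally spaced points $\mathcal K=\{-1,\dots,1\}$, and we put $\kappa=K/(K-1)$. A respondent has true answers $V=(V_1,\dots,V_{2J})\in\mathcal K^{2J}$. The scores $\overline X$ and $\overline Y$ are the averages of the $V_j$ over $I_X=\{1,\dots,J\}$ and $I_Y=\{J+1,\dots,2J\}$.

A *screen* is one of the following:

- An *item* $j$ with key $s\in\{-1,1\}$. Its correct response is $sV_j$. If the response is $R$, the *keyed response* is $Z_j=sR$.
- A *check* with instruction $c\in\mathcal K$. Its correct response is $c$, and it is *failed* if $R\neq c$.

A *form* is a finite sequence of screens that contains each item at most once. A *history* is a sequence of screens together with their responses. Random keys and random instructions are always independent and uniform.

**Assumption 1** (Content nonresponsivity)**.** *A respondent $\omega$ consists of $V$ and, for each history $h$, a number $u(h)\in[0,1]$ and a distribution $H_h$ on $\mathcal K$. Given $\omega$, the form, and the history $h$ so far, the response to the next screen has distribution*

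$$(1-u(h))\,\Delta_{\text{correct response}}+u(h)\,H_h,$$

*where $\Delta$ denotes a point mass. Respondents are sampled independently from a population, and independently of the forms.*

Assumption 1 is in force throughout. The joint distribution of $V$, $u$ and $H$ is arbitrary. This allows straightlining, patterned responding, fatigue, trait-dependent attention, and reactions to earlier checks.

We call a respondent *absent* if $u\equiv1$ and *present* otherwise, and we write $\iota$ for the indicator of being present. The true answers of absent respondents have no effect on the data, so we set them to $V=0$. We assume $\mathbb P[\iota=1]>0$. The target $F$ is the distribution of $V$ among all present respondents, and $\rho=\mathrm{Cor}_F[\overline X,\overline Y]$.

**Definition 1.** Let $\varepsilon\in(0,1)$. A respondent is *$\varepsilon$-regular* if they are absent or satisfy $u(h)\le\varepsilon$ for all $h$. The class $\mathcal P_\varepsilon$ consists of all populations of $\varepsilon$-regular respondents with $\mathbb P[\iota=0]\le\min\{\varepsilon,1/2\}$.

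Huber's model with content-independent $H$ is the special case in which present respondents have $u\equiv0$.

A *design* draws the $N$ forms in advance from any joint distribution. Estimators may use the design's random numbers. A design has *budget* $b$ if the expected total number of checks is at most $bN$. In statements on identification and bias, the forms are independent and identically distributed.

### 3.3 Main Results

Identification requires much less than a bound on $u$.

**Definition 2.** A respondent is *$d$-persistent* if $\sum_t(1-u(h_t))=\infty$ along every infinite history that contains fewer than $d$ items, contains no passed check, and whose initial segments $h_t$ all have positive probability for this respondent.

A respondent with $\sup_hu(h)<1$ is $d$-persistent for every $d$. A respondent who surely reads the first $d$ screens is $d$-persistent, even if they never read again.

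**Theorem 1** (Identification)**.** *Let $n$ be a random nonnegative integer with unbounded support. Show the items and $n$ checks with random instructions in uniformly random order. If all present respondents are $d$-persistent, where $1\le d\le 2J$, then $\mathbb P[\iota=1]$ and all $d$-variate marginals of $F$ are identified. In particular, $F$ is identified if $\sup_hu(h)<1$ for each present respondent.*

This design needs neither reverse keying nor knowledge of $\varepsilon$, and $\mathbb E[n]$ can be arbitrarily small. The case $d=2$ covers Pearson and polychoric correlations, Cronbach's $\alpha$, and any factor analysis based on them. All proofs are in Appendix B.

The next theorem shows that unbounded support is necessary.

**Theorem 2** (Bounded number of checks)**.** *Consider designs with at most $k\ge0$ checks on each form, and populations in $\mathcal P_\varepsilon$ without absent respondents. The following hold for all $J$ and $K$.*

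*(a) The minimax bias for the item mean $\mathbb E_F[V_1]$ is*

$$\frac{\varepsilon^{k+1}}{2-\varepsilon^{k+1}}.$$

*(b) If each respondent's $u$ is constant in $h$, this minimax bias is $1/\mathrm{Ch}_{k+1}(2/\varepsilon-1)$, where $\mathrm{Ch}_{k+1}$ is the Chebyshev polynomial of the first kind.*

*(c) No such design identifies $\rho$, even if each $u$ is constant and careless responses are uniform.*

We now turn to estimation. Let $\Psi=\{1,\overline X,\overline Y,\overline X^2,\overline Y^2,\overline X\,\overline Y\}$, viewed as a set of polynomials in $V$.

**Theorem 3** (Unbiased estimation)**.** *There is an absolute constant $C$ with the following property. For all $\varepsilon\in(0,1)$, $J$ and $K$, there are a random form with at most $CL$ checks in expectation and statistics $\widehat S_\psi$ of one respondent's data such that*

$$\mathbb E\big[\widehat S_\psi\mid\omega\big]=\iota\,\psi(V)$$

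*for every $\varepsilon$-regular respondent $\omega$ and every polynomial $\psi$ of degree at most two. Moreover, $\mathbb E[\widehat S_\psi^2\mid\omega]\le Cv^2$ for $\psi\in\Psi$, and $\mathbb E[\widehat S_\psi^2\mid\omega]\le Ca^{-4}$ for monomials $\psi$.*

The form and the statistics are given explicitly in Appendix A. Unbiasedness holds separately for each respondent, which is why no selection bias arises.

### 3.4 Results for Additive Variables

Put $m_\psi=\mathbb E[\iota\,\psi(V)]$ for $\psi\in\Psi$. Then

$$\rho=\varphi(m):=\frac{m_1m_{\overline X\,\overline Y}-m_{\overline X}m_{\overline Y}}{\sqrt{m_1m_{\overline X^2}-m_{\overline X}^2}\,\sqrt{m_1m_{\overline Y^2}-m_{\overline Y}^2}}.$$

Given an estimate $\widehat m$, let $\widehat\rho$ be $\varphi(\widehat m)$ clipped to $[-1,1]$, and zero if $\varphi(\widehat m)$ is undefined.

**Corollary 1.** *For all $\varepsilon\in(0,1)$ and $b>0$, there are a design with budget $b$ and an estimator $\widehat\rho$ such that $\sqrt N(\widehat\rho-\rho)$ is asymptotically normal with mean zero. This holds for every population of $\varepsilon$-regular respondents with positive score variances, whatever the share $\mathbb P[\iota=0]<1$.*

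Fix $\sigma_0\in(0,1/12]$. Let $\mathcal P_{\varepsilon,\sigma_0}$ consist of the populations in $\mathcal P_\varepsilon$ for which both scores have standard deviation at least $\sigma_0$ under $F$. Define the minimax error

$$\mathcal R=\inf_{\text{designs with budget }b}\ \inf_{\text{estimators }\widetilde\rho}\ \sup_{\mathcal P_{\varepsilon,\sigma_0}}\ \mathbb E\big[(\widetilde\rho-\rho)^2\big]^{1/2}.$$

**Theorem 4** (Minimax error)**.** *For all $N\ge1$, $J\ge1$, $K\ge2$, $\varepsilon\in(0,1)$ and $b\ge0$,*

$$\mathcal R\asymp\min\Big\{1,\frac{v}{\sqrt N}\Big\}+\min\Big\{\varepsilon,\;v\sqrt{\frac{\varepsilon L}{bN}}\Big\}.$$

*The implied constants depend only on $\sigma_0$, and the second term is read as $\varepsilon$ if $b=0$. The lower bound holds even if nobody is absent, each respondent's $u$ is constant, and careless responses are uniform.*

Thus arbitrary history-dependent carelessness is, up to constants, no harder than random guessing at respondent-specific rates. For long scales, even the constant can be brought close to that of clean data.

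**Proposition 1** (Long scales)**.** *For all $\varepsilon\in(0,1)$ and $\delta>0$, there are $J_0$ and $b_0$, depending only on $(\varepsilon,\delta,\sigma_0)$, with the following property. For all $J\ge J_0$ and $K\ge2$, some design with budget $b_0$ and some estimator satisfy*

$$\sqrt N(\widehat\rho-\rho)\to\mathrm N(0,\tau^2)\quad\text{in distribution},\qquad|\tau-\tau_*|\le\delta,$$

*at every population in $\mathcal P_{\varepsilon,\sigma_0}$. Here $\tau_*^2$ is the asymptotic variance of the sample correlation computed from the true scores of the present respondents.*

## 4 Evaluation at Various Designs

### 4.1 Maximum Bias Curves

Table 1 evaluates Theorem 2. The column $k=0$ is the best that reverse keying, random item order and robust estimation can achieve together without a model for $F$.

| $\varepsilon$ | Attention | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|---|
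| 0.3 | arbitrary | 0.176 | 0.047 | 0.014 | 0.0041 |
| 0.3 | constant | 0.176 | 0.016 | 0.0014 | 0.0001 |
| 0.5 | arbitrary | 0.333 | 0.143 | 0.067 | 0.032 |
| 0.5 | constant | 0.333 | 0.059 | 0.010 | 0.0017 |

Table 1: Minimax bias of an item mean on $[-1,1]$ with at most $k$ checks per form.

Screening does not attain these values. Suppose that everyone has $u\equiv\varepsilon$ and guesses uniformly. The check results are then independent of the item responses. Any exclusion rule based on them leaves the mean shrunk by the factor $1-\varepsilon$, however many checks are used.

### 4.2 Number of Items, Categories, and Checks

At fixed $\varepsilon$, expression (1) is nonincreasing in $J$ and $K$. For careless responding in our model, the fragility of long and finely graded scales is therefore avoidable. This does not contradict Welz et al. (2023), who study the uncorrected correlation and also allow content-responsive faking.

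A budget of $b=\varepsilon L$ makes the second term of (1) no larger than the first. For $\varepsilon\le1/2$, this budget is of order $\varepsilon$, so only a fraction of the respondents need to see checks.

Longer questionnaires may themselves increase carelessness (Bowling et al., 2021). When $b\ge\varepsilon L$, the order of the error depends on length and carelessness only through $J(1-\varepsilon)^2$. Shortening a scale can improve this order only if it increases that product.

### 4.3 Limitations

Assumption 1 requires that checks cannot be recognized without reading them, that reversed items measure the same answer, and that the respondent cannot foresee the rest of the form. It excludes faking. Respondents who stop reading for good partway through are covered by Theorem 1, but not by our error bounds. Theorem 4 does not cover forms that adapt to the responses. Finally, our constants are large and have not been optimized, and some forms contain many checks. We make no claim about performance at practical sample sizes.

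## A Construction of the Estimator

Let $\lambda_0\le1/2$ be the absolute constant chosen in Lemma B.1. The construction has two parameters, a number $0<\lambda\le\lambda_0\min\{1,Ka\}$ and an integer $i_0\ge0$. Except in Proposition 1, we take $\lambda$ maximal and $i_0=0$. Put

$$\gamma=\lambda a/64,\qquad\theta=\lambda/\gamma=64/a.$$

**The form.** Place checks with random instructions at the points of a unit-rate Poisson process on $(0,\infty)$. Place item $j$, with a random key, at an independent exponential time $T_j$ of rate $\gamma$. Independently, draw an integer $G\ge0$ with $\mathbb P[G\ge i]=e^{-i}$. The form consists of the screens up to time $(i_0+G)/\gamma$, followed by any remaining items. It has at most $(i_0+1)/\gamma$ checks in expectation.

The times only order and weight the screens, and the respondent does not see them. For the analysis, we let the respondent answer the entire infinite schedule. By Assumption 1, this does not change the distribution of the responses that we use.

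**The weights.** Give each check the score $A=1-\kappa\mathbb 1\{\text{failed}\}\in[-1,1]$, and define

$$D(t)=\prod_{\text{checks up to }t}(1-\lambda A),\qquad M_j(t)=\theta e^{\gamma T_j}Z_j\mathbb 1\{T_j\le t\},$$

$$M_j^\circ(t)=\theta e^{\gamma T_j}Z_j^2\,\mathbb 1\{T_j\le t\}-\lambda\kappa\sum_{\text{failed checks at times }s\le\min\{t,T_j\}}e^{\gamma s}R_s^2,$$

where $R_s$ is the response at time $s$. The following integrals are finite sums:

$$S_j(t)=\int_0^tD(s-)\,dM_j(s),\qquad S_j^\circ(t)=\int_0^tD(s-)\,dM_j^\circ(s),$$

$$S_{j,l}(t)=\int_0^tD(s-)M_j(s-)\,dM_l(s).$$

For the monomials $\psi=1$, $V_j$, $V_j^2$ and $V_jV_l$ with $j\ne l$, let $S_\psi$ be the constant $1$, $S_j$, $S_j^\circ$ and $(S_{j,l}+S_{l,j})/2$, respectively. Extend this definition linearly in $\psi$.

A set of items as a subscript denotes averaging over that set, as in $M_I$, $S_I$ and $S_{I,I'}$. Since $S_{j,j}=0$, we have

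$$S_{\overline X}=S_{I_X},\qquad S_{\overline X\,\overline Y}=\tfrac12(S_{I_X,I_Y}+S_{I_Y,I_X}),\qquad S_{\overline X^2}=S_{I_X,I_X}+J^{-2}\sum_{j\in I_X}S_j^\circ.\tag{A.1}$$

**The statistic.** Put $U_i=S_\psi(i/\gamma)\,\mathbb 1\{D(i/\gamma)\le e^{-32i}\}$, where the indicator serves to remove absent respondents. Define

$$\widehat S_\psi=U_{i_0}+\sum_{i=1}^Ge^{i}\,(U_{i_0+i}-U_{i_0+i-1}).\tag{A.2}$$

The construction, and the bounds below for monomials, apply to any finite set of items.

## B Proofs

### B.1 Useful Lemmata

In Lemmata B.1–B.3 we condition on an $\varepsilon$-regular respondent $\omega$ and use the filtration generated by the schedule and the responses. We write $\|\cdot\|_p$ for the $L^p$ norm and $C$ for absolute constants.

We use two standard inequalities (Kallenberg, 2002). A nonnegative supermartingale that starts at $1$ ever exceeds $x$ with probability at most $1/x$. The Burkholder–Davis–Gundy (BDG) inequality states that $\|\sup_{s\le t}|Q(s)|\|_p\le C_p\|[Q]_t^{1/2}\|_p$ for $p\ge1$ and local martingales $Q$ starting at zero. In our applications, the quadratic variation $[Q]$ is the sum of squared jumps.

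Let $\alpha(t)=1-u(h)$, where $h$ is the history strictly before $t$, and put $\Lambda(t)=\lambda\int_0^t\alpha(s)\,ds$. Thus $\Lambda(t)\ge64\gamma t$ for present respondents, and $\Lambda\equiv0$ for absent ones.

Conditionally on the past, Assumption 1 gives the following for a check at time $t$:

$$\mathbb E[A]=\alpha(t),\qquad\mathbb E[A^2]=\alpha(t)+\frac{1-\alpha(t)}{K-1},\qquad\mathbb E[\kappa\mathbb 1\{\text{failed}\}R^2]=(1-\alpha(t))\int r^2dH_h.$$

For item $j$ at time $t$, it gives

$$\mathbb E[Z_j]=\alpha(t)V_j,\qquad\mathbb E[Z_j^2]=\alpha(t)V_j^2+(1-\alpha(t))\int r^2dH_h.$$

Checks arrive with intensity $1$, and item $j$ arrives with intensity $\gamma\mathbb 1\{T_j\ge t\}$. Hence the drifts (compensator increments) of $M_j$ and $M_j^\circ$ are

$$V_je^{\gamma t}\mathbb 1\{T_j\ge t\}\,d\Lambda(t)\qquad\text{and}\qquad V_j^2e^{\gamma t}\mathbb 1\{T_j\ge t\}\,d\Lambda(t).\tag{B.1}$$

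Finally, let $\Pi=\sum_se^{-\gamma s}$, summed over all check times. Its $i$-th cumulant is $1/(i\gamma)$ and $\gamma\le1$, so $\|\Pi\|_4\le C/\gamma$.

**Lemma B.1.** *Let $\Gamma=\sup_tD(t)e^{\Lambda(t)/2}$ for present respondents and $\Gamma=\sup_tD(t)e^{-\gamma t}$ for absent ones. Then $\|\Gamma\|_8\le C$. Moreover, $\mathbb E[D(t)]\le e^{-64\gamma t}$ for present respondents, and $\mathbb E[1/D(t)]\le e^{\gamma t}$ for absent ones.*

*Proof.* Choose $C_0\ge1$ such that $(1-x)^p\le1-px+C_0x^2$ for $|x|\le1/2$ and $p\in\{-1,16\}$. Put $\lambda_0=1/(192C_0)$. We have $\mathbb E[A^2]\le\alpha(t)+2/K$, $\lambda\le\lambda_0$ and $\lambda/K\le\lambda_0a$. Therefore, for these $p$ and a check at time $t$,

$$\mathbb E[(1-\lambda A)^p]-1\le-p\lambda\alpha(t)+\lambda\max\{\alpha(t),a\}/64.$$

For present respondents, it follows that $D^{16}e^{15\Lambda}$ is a supermartingale. So is $De^\Lambda$, because $\mathbb E[A]=\alpha(t)$. For absent respondents, $D^{16}e^{-\gamma t}$ and $D^{-1}e^{-\gamma t}$ are supermartingales. In both cases $\mathbb P[\Gamma>x]\le x^{-16}$, and all claims follow. □

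**Lemma B.2.** *Let $S$ be $S_I$ or $S_{I,I'}$ with $|I|=|I'|=n$, or let $S=S_j^\circ$ and $n=1$. Put $w_n=1+\theta^2/n$. For present respondents and $t\le t'$,*

$$\|S(t')-S(t)\|_4\le Cw_ne^{-8\gamma t},$$

*so the limit $S(\infty)$ exists in $L^4$. For absent respondents, $\|S(t)\|_4\le Cw_ne^{4\gamma t}$.*

*Proof.* Let $\widetilde M_I$ be $M_I$ minus its compensator. It has at most $n$ jumps, so $[\widetilde M_I]_t\le\theta^2e^{2\gamma t}/n$. Put $\Xi_I=\sup_se^{-2\gamma s}|\widetilde M_I(s)|$. Applying BDG on each interval $[0,i/\gamma]$ gives

$$\|\Xi_I\|_8\le\sum_{i\ge1}e^{-2(i-1)}\,C\theta e^i/\sqrt n\le C\theta/\sqrt n.$$

By (B.1), $|M_I(s)|\le e^{2\gamma s}(\Lambda(s)+\Xi_I)$. Put $\Xi=\Gamma(1+\Xi_I)$, so that $\|\Xi\|_4\le C\sqrt{w_n}$ by Hölder's inequality.

Both $S_I$ and $S_{I,I'}$ have the form $\int\Phi\,dM_{I''}$ with $|I''|=n$, where $\Phi(s)$ is $D(s-)$ or $D(s-)M_I(s-)$. For present respondents, $\gamma s\le\Lambda(s)/64$, and hence

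$$|\Phi(s)|e^{\gamma s}\le C\,\Xi\,e^{-\Lambda(s)/8}.$$

By (B.1), the total absolute drift after time $t$ is at most

$$C\,\Xi\int_t^\infty e^{-\Lambda/8}\,d\Lambda\le C\,\Xi\,e^{-8\gamma t}.$$

The quadratic variation after time $t$ is at most $C\,\Xi^2e^{-16\gamma t}\theta^2/n$. BDG gives the first claim. For absent respondents there is no drift, and $|\Phi(s)|e^{\gamma s}\le\Xi e^{4\gamma s}$. The quadratic variation up to $t$ is then at most $\Xi^2e^{8\gamma t}\theta^2/n$, which gives the second claim.

For $S_j^\circ$, the drift is bounded in the same way. The process $M_j^\circ$ jumps by at most $\theta e^{\gamma s}$ at $s=T_j$ and by at most $2\lambda e^{\gamma s}$ at a check. The two quadratic variations are therefore at most

$$\Gamma^2e^{-16\gamma t}(\theta^2+4\lambda^2\Pi)\qquad\text{and}\qquad\Gamma^2e^{5\gamma t}(\theta^2+4\lambda^2\Pi),$$

respectively. Since $\lambda^2\|\Pi\|_4\le C\theta^2$, BDG and Hölder's inequality complete the proof. □

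The next lemma contains the cancellation that removes the unknown attention process.

**Lemma B.3.** *For present respondents and $\psi$ of degree at most two, $\mathbb E[S_\psi(\infty)]=\psi(V)$. For $\psi\in\Psi$, moreover,*

$$\mathbb E\big[(S_\psi(\infty)-\psi(V))^2\big]\le C(\theta^4/J+\lambda\theta^3).$$

*Proof.* For $j\ne l$, put

$$W_j(t)=D(t)e^{\gamma t}\mathbb 1\{T_j>t\},\qquad W_{jl}(t)=D(t)e^{2\gamma t}\mathbb 1\{T_j>t,\,T_l>t\}.$$

In each process, the exponential growth offsets the rate at which the indicator drops to zero. Only the checks contribute a net drift, so the drifts are $-W_j\,d\Lambda$ and $-W_{jl}\,d\Lambda$.

By (B.1), the drifts of $S_j$, $S_j^\circ$ and $S_{j,l}$ are $V_jW_j\,d\Lambda$, $V_j^2W_j\,d\Lambda$ and $V_lM_jW_l\,d\Lambda$. The processes $M_j$ and $W_l$ have no common jumps, so $M_jW_l$ has drift $(V_jW_{jl}-M_jW_l)\,d\Lambda$. Consequently, the processes

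$$S_j+V_jW_j,\qquad S_j^\circ+V_j^2W_j,\qquad S_{j,l}+V_lM_jW_l+V_jV_lW_{jl}\tag{B.2}$$

have zero drift. On $[0,t]$ they are bounded by a deterministic multiple of $3^{n(t)}$, where $n(t)$ is the Poisson number of checks. They are therefore martingales, with initial values $V_j$, $V_j^2$ and $V_jV_l$.

The terms in (B.2) that involve $W$ are bounded by $(1+\theta)e^{2\gamma t}D(t)$, which tends to zero in $L^1$ by Lemma B.1. This proves the first claim.

For nonconstant $\psi\in\Psi$, let $Q_\psi$ be the corresponding combination of the martingales (B.2). Each of these jumps by at most $C\theta^2e^{2\gamma s}D(s-)$ at one of its own items and by at most $C\lambda\theta e^{2\gamma s}D(s-)$ at a check. It has no other jumps. The coefficients of $\psi$ are nonnegative and sum to one, and those involving any given item sum to at most $2/J$. Hence

$$[Q_\psi]_\infty\le C\,\Gamma^2(\theta^4/J+\lambda^2\theta^2\Pi).$$

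Taking expectations and applying Fatou's lemma proves the second claim. □

For the lower bounds we use the following populations. Take rates $\alpha_0,\dots,\alpha_r\in[a,\min\{2a,1\}]$, numbers $g_0,\dots,g_r\in[-1,1]$, and $\delta\in[0,1/2]$. Put $\zeta_e=a/(2\alpha_e)\in[1/4,1/2]$.

Under $P_\delta$, a respondent has type $(\xi_X,\xi_Y,e)\in\{-1,1\}^2\times\{0,\dots,r\}$ with probability $(1+\delta\xi_X\xi_Yg_e)/(4(r+1))$. Given the type, $u\equiv1-\alpha_e$, careless responses are uniform, and the true answers are independent with

$$\mathbb P[V_j=x]=(1+\xi_X\zeta_ex)/K\qquad(j\in I_X),$$

and likewise with $\xi_Y$ for $j\in I_Y$. Let $\nu=K^{-1}\sum_{x\in\mathcal K}x^2\in[1/3,1]$.

**Lemma B.4.** *We have $P_\delta\in\mathcal P_{\varepsilon,\sigma_0}$ and*

$$\mathrm{Cov}[\overline X,\overline Y]=\frac{\delta\nu^2}{r+1}\sum_eg_e\zeta_e^2.$$

*For any fixed form, the likelihood ratio of the responses under $P_\delta$ against $P_0$ is $1+\delta\,\widehat\xi_X\widehat\xi_Y\widehat g$. Here $\widehat\xi_X$, $\widehat\xi_Y$ and $\widehat g$ are the $P_0$-conditional means of $\xi_X$, $\xi_Y$ and $g_e$ given the responses to the $X$-items, the $Y$-items and the checks, respectively. They are independent under $P_0$.*

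*Proof.* Given the type, the scores are independent with means $\nu\zeta_e\xi_X$ and $\nu\zeta_e\xi_Y$. The pairs $(\xi_X,e)$ and $(\xi_Y,e)$ are uniformly distributed. Thus both scores have mean zero and variance at least $\nu^2/16\ge1/144$, and the covariance is as stated.

Given the type, all responses are independent. A keyed response to an $X$-item has probabilities

$$\alpha_e\frac{1+\xi_X\zeta_ex}{K}+\frac{1-\alpha_e}K=\frac{1+\xi_Xax/2}{K},$$

which do not depend on $e$. The three groups of responses thus depend only on $\xi_X$, $\xi_Y$ and $e$, respectively. These variables are independent under $P_0$. Summing over types gives the likelihood ratio. □

### B.2 Proof of Theorem 1

For a history $h$, let $p(h)$ be the probability that respondent $\omega$ gives its responses when shown its screens. We use positive keys only. Every finite sequence of screens with distinct items begins the form with positive probability. Hence $\mathbb E[p(h)]$ is identified for all such $h$.

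Call a history *clean* if it contains no passed check. Let $\mathcal W_i$ be the set of histories consisting of $i$ failed checks. For a clean $h$ with fewer than $d$ items, put

$$\mu_i=(K-1)^{-i}\sum_{w\in\mathcal W_i}p(hw).$$

After any history $h'$, a check with instruction $c$ receives the response $x\ne c$ with probability $u(h')H_{h'}(x)$. Summing over such pairs $(c,x)$ gives $(K-1)u(h')$. Therefore

$$\mu_i-\mu_{i+1}=(K-1)^{-i}\sum_{w\in\mathcal W_i}p(hw)\,(1-u(hw)).\tag{B.3}$$

Moreover, $\mu_i$ equals $p(h)$ times the expected product of the first $i$ values of $u$ along a random continuation of $h$. In this continuation, each response is drawn from the current $H$, and each instruction is uniform among the other categories.

Suppose that the respondent is $d$-persistent and $p(h)>0$. Along each continuation, either some factor $u$ vanishes or $\sum(1-u)=\infty$. So the product tends to zero, and $\mu_i\to0$ by dominated convergence. Summing (B.3) gives

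$$\iota\,p(h)=\sum_{i\ge0}(K-1)^{-i}\sum_{w\in\mathcal W_i}p(hw)\,(1-u(hw)).\tag{B.4}$$

Both sides vanish if the respondent is absent or $p(h)=0$, so (B.4) holds for everyone.

Write $(j,x)$ for item $j$ with response $x$, and $[x]$ for a check with response $x$ and some fixed instruction other than $x$. If $h'$ does not contain item $j$, Assumption 1 gives

$$p(h'(j,x))-p(h'[x])=p(h')\,(1-u(h'))\,\mathbb 1\{V_j=x\}.\tag{B.5}$$

Fix $x\in\mathcal K^{2J}$. Put $f_\emptyset(h)=\mathbb E[p(h)]$ and, for nonempty $I$, put $f_I(h)=\mathbb E[\iota\,p(h)\mathbb 1\{V_l=x_l\text{ for }l\in I\}]$. We claim that $f_I(h)$ is identified whenever $h$ is clean, contains no item of $I$, and contains at most $d-|I|$ items.

This holds for $I=\emptyset$. Let $j\notin I$, and let $h$ satisfy the conditions for $I\cup\{j\}$. By (B.4), (B.5) and monotone convergence,

$$f_{I\cup\{j\}}(h)=\sum_{i\ge0}(K-1)^{-i}\sum_{w\in\mathcal W_i}\Big(f_I\big(hw(j,x_j)\big)-f_I\big(hw[x_j]\big)\Big).$$

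All histories on the right satisfy the conditions for $I$, so the claim follows by induction.

Taking $h$ empty and $|I|=d$ identifies $\mathbb P[\iota=1,\ V_l=x_l\text{ for }l\in I]$. Summing over $(x_l)_{l\in I}$ identifies $\mathbb P[\iota=1]$, and division gives the marginal of $F$. □

### B.3 Proof of Theorem 2

**Upper bounds.** Draw $i$ uniformly from $\{0,\dots,k\}$. Begin the form with $i$ random checks, followed by item $1$ with a random key. For coefficients $q_0,\dots,q_k$, use the expectation of

$$(k+1)\,q_i\,\kappa^i\,\mathbb 1\{\text{all }i\text{ checks failed}\}\,Z_1.$$

By (B.3) with $h$ empty, the conditional expectation given $\omega$ is $V_1\sum_{i=0}^kq_i(\mu_i-\mu_{i+1})$.

For (a), take $q_i=2/(2-\varepsilon^{k+1})$ for all $i$. Since $\mu_0=1$ and $0\le\mu_{k+1}\le\varepsilon^{k+1}$, the factor multiplying $V_1$ differs from $1$ by at most $\varepsilon^{k+1}/(2-\varepsilon^{k+1})$.

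For (b), we have $\mu_i=u^i$. Put $\beta=\mathrm{Ch}_{k+1}(2/\varepsilon-1)$ and define the $q_i$ by

$$(1-u)\sum_{i=0}^kq_iu^i=1-\mathrm{Ch}_{k+1}(2u/\varepsilon-1)/\beta.$$

This is possible because the right side vanishes at $u=1$. The right side differs from $1$ by at most $1/\beta$ on $[0,\varepsilon]$.

**Lower bounds.** In (a) and (b), let careless responses be uniform, and let $V_2,\dots,V_{2J}$ be uniform and independent of each other and of everything else. Responses to these items are then independent uniform noise. Call item $1$ and the checks *special*, so that a form has at most $k+1$ special screens.

It suffices to find a population whose mean equals the claimed bound, and whose response distribution is unchanged when each respondent's $V_1$ is negated while their $u$ is kept.

For (a), let $(V_1,O)\in\{-1,1\}\times\{0,\dots,k+1\}$ have probabilities

$$\mathbb P[V_1=x,\,O=i]=\frac{\varepsilon^i(1-\varepsilon)}{2-\varepsilon^{k+1}}\quad(x=\pm1,\ i\le k),\qquad\mathbb P[V_1=1,\,O=k+1]=\frac{\varepsilon^{k+1}}{2-\varepsilon^{k+1}}.$$

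These sum to one, and $\mathbb P[O>i\mid O\ge i,V_1]\le\varepsilon$ for $i\le k$. Consider the process that guesses on the first $O$ special screens and answers later ones correctly.

To realize this process under Assumption 1, let $h$ contain $i$ special screens. Define $u(h)$ as the conditional probability of $O>i$ given $V_1$ and the responses to those screens, and as zero if these responses are impossible. Given $O\ge i$, these responses are independent of $(V_1,O)$. Hence $u(h)\le\varepsilon$, and by the chain rule the special responses have the intended distribution.

On $\{O\le k\}$, the joint distribution of $(V_1,O)$ is symmetric in $V_1$. On $\{O=k+1\}$, the responses do not involve $V_1$. Negating $V_1$ therefore leaves the response distribution unchanged, while $\mathbb E[V_1]=\varepsilon^{k+1}/(2-\varepsilon^{k+1})$.

For (b), let $u_0<\dots<u_{k+1}$ be the extremal points of $\mathrm{Ch}_{k+1}(2u/\varepsilon-1)$ in $[0,\varepsilon]$. Let $\ell_i$ be the values at $1$ of their Lagrange basis polynomials. The $\ell_i$ alternate in sign. Interpolation gives $\sum\ell_i=1$, $\sum|\ell_i|=\beta$, and

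$$\sum_i\ell_i(1-u_i)q(u_i)=0\qquad\text{for every polynomial }q\text{ of degree at most }k.\tag{B.6}$$

Let $(u,V_1)=(u_i,\operatorname{sign}\ell_i)$ with probability $|\ell_i|/\beta$, so that $\mathbb E[V_1]=1/\beta$. On a form containing item $1$, each response sequence has conditional probability

$$q(u)\big((1-u)\mathbb 1\{Z_1=V_1\}+u/K\big)$$

for some $q$ of degree at most $k$. By (B.6), its population average is unchanged when $V_1$ is negated.

**Part (c).** In Lemma B.4, take $k+2$ distinct rates. Let the $g_e$ be a nonzero multiple of the coefficients of the divided difference of order $k+1$ at these rates. The likelihood of the check responses is a polynomial of degree at most $k$ in $\alpha_e$. Thus $\widehat g=0$, and $P_{1/2}$ and $P_0$ generate the same data.

On the other hand, $\sum_eg_e\zeta_e^2$ is a nonzero multiple of the divided difference of $\alpha\mapsto\alpha^{-2}$. This divided difference is nonzero because the $(k+1)$-th derivative has no zeros. So $\rho\ne0$ under $P_{1/2}$, while $\rho=0$ under $P_0$. □

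### B.4 Proof of Theorem 3 and Corollary 1

The expected number of checks is at most $1/\gamma=64/(\lambda_0a\min\{1,Ka\})\le CL$.

Condition on $\omega$. Put $w=v$ if $\psi\in\Psi$, and $w=a^{-2}$ if $\psi$ is a monomial. We have $w_1/J\le w_J\le Cv$ and $w_1\le Ca^{-2}$. By (A.1), the bounds of Lemma B.2 therefore hold for $S_\psi$ with $w$ in place of $w_n$.

Let $E_i$ be the event $\{D(i/\gamma)\le e^{-32i}\}$. By Lemma B.1 and Markov's inequality, $\mathbb P[E_i^c]\le e^{-32i}$ for present respondents and $\mathbb P[E_i]\le e^{-31i}$ for absent ones. For present respondents, Hölder's inequality gives

$$\|U_i-S_\psi(\infty)\|_2\le\|S_\psi(i/\gamma)-S_\psi(\infty)\|_2+\|S_\psi(\infty)\|_4\,\mathbb P[E_i^c]^{1/4}\le Cwe^{-8i}.$$

For absent respondents, it gives $\|U_i\|_2\le Cwe^{4i}e^{-31i/4}$. Put $U_\infty=S_\psi(\infty)$ in the first case and $U_\infty=0$ in the second. In both cases,

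$$\|U_i-U_\infty\|_2\le Cwe^{-3i}.$$

The factor $e^i\mathbb 1\{G\ge i\}$ in (A.2) is independent of the $U$'s. It has mean one and $L^2$ norm $e^{i/2}$. The series therefore converges absolutely in $L^2$, and

$$\mathbb E[\widehat S_\psi]=\mathbb E[U_\infty],\qquad\|\widehat S_\psi-U_\infty\|_2\le Cwe^{-3i_0}.\tag{B.7}$$

Lemma B.3 gives $\mathbb E[U_\infty]=\iota\psi(V)$, and Lemma B.2 gives $\|U_\infty\|_2\le Cw$. This proves Theorem 3.

For Corollary 1, give each respondent this form with probability $q=\min\{1,b\gamma\}$, and a form without checks otherwise. Record $\widehat S_\psi/q$ in the first case and zero in the second. The recorded vectors are independent and identically distributed with mean $m$ and finite variance. The central limit theorem and the delta method apply. □

### B.5 Proof of Theorem 4

Constants may now depend on $\sigma_0$. On $\mathcal P_{\varepsilon,\sigma_0}$, we have $m_1\ge1/2$ and both score variances are at least $\sigma_0^2$. So $\varphi$ has a bounded gradient within a fixed distance of $m$. Since also $|\widehat\rho-\rho|\le2$, we obtain

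$$|\widehat\rho-\rho|\le C\min\{1,|\widehat m-m|\}.$$

**Upper bound for $\varepsilon\ge1/2$.** Give the form of Theorem 3 to $N'=\min\{N,\lfloor b\gamma N\rfloor\}$ respondents and average their statistics. The error is at most $C\min\{1,v/\sqrt{N'+1}\}$, which also holds trivially for $N'=0$. Since $N'+1\ge\min\{N,bN/(CL)\}$ and $\varepsilon\ge1/2$, this is at most a constant times (1).

**Upper bound for $\varepsilon<1/2$.** Here $v$ and $L$ lie in $[1,5]$. We use a naive estimator and estimate its bias separately.

The *plain form* shows items $1,\dots,2J$ in order, with random keys. Fix a nonconstant $\psi\in\Psi$, and note that $\psi(V)=\iota\psi(V)$ by our convention for absent respondents. For $1\le t\le2J$ and $r\in\mathcal K$, put

$$\chi_{t,r}=\psi(Z_1,\dots,Z_{t-1},V_t,\dots,V_{2J})-\frac12\sum_{s=\pm1}\psi(Z_1,\dots,Z_{t-1},sr,V_{t+1},\dots,V_{2J}).$$

Let $h_{t-1}$ be the history of the first $t-1$ screens. Replacing true answers by keyed responses one at a time gives

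$$m_\psi-\mathbb E[\psi(Z)]=\sum_{t=1}^{2J}\mathbb E\Big[u(h_{t-1})\sum_rH_{h_{t-1}}(r)\,\chi_{t,r}\Big].\tag{B.8}$$

Given $h_{t-1}$, the quantity $\chi_{t,r}$ is a known polynomial of degree at most two in $V_t,\dots,V_{2J}$. The absolute values of its coefficients sum to at most $4/J$. Also, $\mathbb E[u(h_{t-1})]\le2\varepsilon$. So (B.8) is at most $16\varepsilon$ in absolute value.

The *correction form* draws $t$ uniformly and shows the first $t-1$ screens of the plain form. It then shows one random check, with response $R$, followed by the form of Theorem 3 for items $t,\dots,2J$. It has at most $C_1$ checks in expectation, for an absolute constant $C_1$.

An $\varepsilon$-regular respondent remains $\varepsilon$-regular after any history, with the same $\iota$. Hence Theorem 3 applies conditionally. Replace each nonconstant monomial in $\chi_{t,R}$ by its unbiased statistic, call the result $\widehat\chi$, and put

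$$B_\psi=2J\kappa\,\mathbb 1\{\text{the single check is failed}\}\,\widehat\chi.$$

The check is failed with response $r$ with conditional probability $u(h_{t-1})H_{h_{t-1}}(r)/\kappa$. Thus $\mathbb E[B_\psi]$ equals (B.8). By Minkowski's inequality, the conditional second moment of $\widehat\chi$ is at most $C/J^2$. Therefore $\mathbb E[B_\psi^2]\le C\varepsilon$.

For $\psi=1$, take $B_\psi=-\kappa\mathbb 1\{\text{the single check is failed}\}(1-\widehat S_\psi)$. It has mean $m_1-1\in[-\varepsilon,0]$ and second moment at most $C\varepsilon$.

Give the correction form to $N'=\min\{\lfloor N/2\rfloor,\lfloor bN/C_1\rfloor\}$ respondents and the plain form to the others. Estimate $m_\psi$ by the average of $\psi(Z)$ over the plain forms, and add the average of $B_\psi$ if $\varepsilon N'\ge1$. The error is at most

$$C\Big(N^{-1/2}+\min\big\{\varepsilon,\sqrt{\varepsilon/(N'+1)}\big\}\Big).$$

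Since $N'+1\ge\min\{N/2,bN/C_1\}$, this is at most a constant times (1).

**Lower bound.** We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two data distributions have Kullback–Leibler divergence at most $1$, then every estimator has, under one of them, root mean squared error at least an absolute constant times the difference of the targets.

Apply Lemma B.4 with the two rates $\alpha_0=a$ and $\alpha_1=\min\{2a,1\}$. For $|x|\le1/2$ we have $-\log(1+x)\le-x+x^2$, and a likelihood ratio has mean one. For one respondent and a fixed form, it follows that

$$\mathrm{KL}(P_0\,\|\,P_\delta)\le\delta^2\,\mathbb E_0[\widehat\xi_X^2]\,\mathbb E_0[\widehat\xi_Y^2]\,\mathbb E_0[\widehat g^2].\tag{B.9}$$

Consider a fair sign under whose two values the data have distributions $p$ and $q$. Its posterior mean has second moment

$$\frac12\sum\frac{(p-q)^2}{p+q}\ \le\ \sum(\sqrt p-\sqrt q)^2\ \le\ \sum\frac{(p-q)^2}{p+q}.$$

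The middle expression, the squared Hellinger distance, is subadditive over independent observations. By the last expression, one item contributes at most $a^2$. Hence

$$\mathbb E_0[\widehat\xi_X^2],\ \mathbb E_0[\widehat\xi_Y^2]\ \le\ \min\{1,Ja^2\}\ \le\ 2/v.$$

*First term.* Take $g=(1,1)$ and $\delta=\min\{1/2,\,v/(2\sqrt N)\}$. By (B.9), the divergence for the whole sample is at most $4N\delta^2/v^2\le1$ under any design. The correlation is zero under $P_0$. Under $P_\delta$ it is at least $\delta\zeta_0^2/18=\delta/72$, since the score variances are at most one. This gives the first term of (1).

*Second term.* Take $g=(1,-1)$. We have $\alpha_1-\alpha_0=\min\{a,\varepsilon\}\le2a\varepsilon$. At rate $\alpha_0$, a check is passed with probability at least $\max\{a,1/K\}$ and failed with probability $\varepsilon/\kappa$. One check therefore contributes at most

$$\frac{4a^2\varepsilon^2}{\max\{a,1/K\}}+\frac{4a^2\varepsilon^2}{\varepsilon}\le\frac{8a^2\varepsilon}{\max\{a,1/K\}}\le\frac{16\varepsilon}{L}$$

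to the squared Hellinger distance. So $\mathbb E_0[\widehat g^2]\le16\varepsilon n/L$ on a form with $n$ checks.

Sum (B.9) over respondents and average over the design. The total divergence is at most $64\delta^2\varepsilon bN/(Lv^2)$, which is at most one for

$$\delta=\min\Big\{\frac12,\ \frac v8\sqrt{\frac{L}{\varepsilon bN}}\Big\}.$$

Finally, $\zeta_0^2-\zeta_1^2$ equals $3/16$ if $a\le1/2$ and $(1-a^2)/4$ otherwise. In both cases it is at least $3\varepsilon/16$. The correlation under $P_\delta$ is thus at least $\delta\varepsilon/96$, which gives the second term of (1). The larger of the two terms is at least half their sum. □

### B.6 Proof of Proposition 1

Use the construction of Appendix A with general $\lambda\le\lambda_0\min\{1,2a\}$ and $i_0$. By Lemma B.3 and (B.7), for every $\varepsilon$-regular $\omega$ and every $\psi\in\Psi$,

$$\mathbb E\big[(\widehat S_\psi-\iota\psi(V))^2\mid\omega\big]\le Ca^{-4}\big(J^{-1}+\lambda+e^{-6i_0}\big).$$

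For any $\eta>0$, choose $J_0$, $\lambda$ and $i_0$, depending only on $\varepsilon$ and $\eta$, such that the right side is at most $\eta^2$ for all $J\ge J_0$. Give this form to every respondent. The budget $b_0=(i_0+1)/\gamma$ does not depend on $J$, $K$ or $N$.

By the delta method, $\tau$ and $\tau_*$ are the standard deviations of

$$\nabla\varphi(m)^\top(\widehat S_\psi)_{\psi\in\Psi}\qquad\text{and}\qquad\nabla\varphi(m)^\top(\iota\psi(V))_{\psi\in\Psi},$$

respectively. The gradient is bounded in terms of $\sigma_0$, so the triangle inequality gives $|\tau-\tau_*|\le C\eta$. Taking $\eta=\delta/C$ completes the proof. □
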